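# The Limits of Covariance-Based Identification in Continuous Latent Variable Models: Faithfulness and the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

When hidden variables may be related in arbitrary ways, an identification rule is considered sound if it is correct for every latent distribution and almost every choice of linear coefficients. We ask how much this standard allows one to learn from a covariance matrix. Measurable rules learn exactly what follows from an algebraic faithfulness assumption. For unrestricted rules, the answer is independent of the ZFC axioms. Under the continuum hypothesis, one rule recovers the whole causal graph among the observed variables, with its coefficients, in a broad class of models where every pair is confounded. In other models of set theory, no rule orients even a single edge. Part of this effect survives in ZFC: the same graphs can be consistently estimated for a topologically generic set of latent distributions.

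**Keywords:** Causal discovery, latent variable models, faithfulness, continuum hypothesis

## 1 Introduction

A covariance matrix reveals little about causal structure until accidental choices of parameters are set aside. One can do this by assuming *faithfulness*, so that every constraint seen in the population is entailed by the model. Alternatively, one can allow a procedure to fail on a set of parameters of Lebesgue measure zero.

Silva and Scheines (2005) take the second route for models with linear indicators and non-linearly related latents. Their guarantees hold for *every* distribution of the latents and *almost every* value of the remaining parameters. They remark that the two routes agree for the usual parametric families, and they point out the interest of knowing the limits of covariance information.

Their own setting is not one of those families. It allows a different exceptional set for each of uncountably many latent distributions. We therefore ask what can be identified under their standard, and whether it is still the same as assuming faithfulness. There are three answers:

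1. For arbitrary rules, identifiability of causal structure can be neither proved nor refuted in ZFC, already with six observed variables. A slightly stronger form of it is equivalent to the continuum hypothesis (CH).
2. For measurable rules, the two routes agree, provided faithfulness covers all polynomial constraints with rational coefficients. This gives a most powerful sound rule for every property of the graph.
3. There is a consistent estimator of the causal graph under dense confounding if a meager set of latent distributions is also set aside.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 works through a small example. Section 5 treats arbitrary rules, and Section 6 treats measurable rules and estimators. Proofs are collected in the Appendix.

## 2 Related work

The rules of Silva and Scheines (2005) and Silva et al. (2006) use vanishing tetrads. Trek separation (Sullivant et al., 2010) describes general rank constraints, and Spirtes (2013) extends it to partially non-linear models. Recent covariance-based identification results restrict the confounding through the graph (Barber et al., 2022; Sturma and Drton, 2025; Asiaee et al., 2026). Other methods use several environments (Rothenhäusler et al., 2015; Xu et al., 2026). We consider all rules at once, for a single population, and allow confounding so dense that the graph by itself imposes no constraint.

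The measure-zero defense of faithfulness is due to Spirtes et al. (2000) and Meek (1995). Faithfulness to general equality constraints is assumed by Ghassami et al. (2020) and Ng et al. (2024). Lin and Zhang (2020), the closest work in spirit to Section 6.1, derive the standard use of faithfulness from convergence requirements on a learner, for networks without hidden variables. Topological genericity is used by them, by Ibeling and Icard (2021) and by Boeken et al. (2024).

Our set-theoretic tools are classical. The well-ordering argument goes back to Sierpiński (1919). It was used by Skorokhod to separate families of probability measures (see Pantsulaia, 2003) and by Hardin and Taylor (2008) for prediction. The converse arguments follow work on Fubini theorems for non-measurable sets (Friedman, 1980; Freiling, 1986; Ciesielski and Laczkovich, 2003). Ben-David et al. (2019) prove an independence result for a different learning problem. The new ingredient here is the geometry of latent variable models that makes both arguments apply.

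Three other ideas are borrowed. Reading total effects from changes in error variances is the principle behind Rothenhäusler et al. (2015). Using acyclicity to remove a permutation ambiguity comes from Shimizu et al. (2006). Testing by enumeration of closed sets comes from Cover (1973) and Dembo and Peres (1994).

## 3 Approach

There are $n$ observed variables $X$ and any finite number of latents $L$. We adopt the assumptions of Silva and Scheines (2005), in the following form:

A1. latents have no observed parents;

A2. $X=BX+\Lambda L+\epsilon$, where the errors are independent of each other and of $L$, with finite variances $\zeta_i>0$;

A3. the covariance matrix $\Phi=(\phi_{ij})$ of $L$ has a positive diagonal, and no two latents are perfectly correlated;

A4. the edges among observed variables form an acyclic graph.

Let $G$ be the graph of all edges into observed variables. Relations among latents affect the observed covariances only through $\Phi$, so we call $M=(G,\Phi)$ a *model*. Its *parameter* $\theta$ lists the edge coefficients and error variances. With $A=(I-B)^{-1}$, the observed covariance matrix is

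$$\Sigma_M(\theta)=A\left(\Lambda\Phi\Lambda^T+\mathrm{diag}(\zeta)\right)A^T .$$

A *rule* is any function of a positive definite $n\times n$ matrix. Suppose a rule is meant to return some quantity, such as $B$ or a feature of $G$. Its *error set* in $M$ is the set of $\theta$ for which its answer at $\Sigma_M(\theta)$ is wrong. The rule *identifies* the quantity on a class of models if its error set is Lebesgue null in every model of the class. This is the standard C1–C2 of Silva and Scheines.

- GOAL: *to determine what can be identified in this sense, with and without regularity conditions on the rule.*

A set is *thin* if it lies in the zero set of a non-zero real polynomial. It is *$\sigma$-thin* if it is a countable union of thin sets. Such sets are null. *Measurable* means universally measurable, which includes Borel. A *private parent* of $X_i$ is a latent whose only observed child is $X_i$. It may be correlated with all other latents.

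## 4 Application: orienting a confounded edge

Let $n\geq5$. The graph $G_\rightarrow$ has edges $L_i\to X_i$ for $1\le i\le n$ and one further edge $X_1\to X_2$. The graph $G_\leftarrow$ has $X_2\to X_1$ instead. As $\Phi$ varies, each graph generates every positive definite matrix.

Consider the two tetrad ratios

$$t_i=\frac{\sigma_{i3}\sigma_{45}}{\sigma_{i4}\sigma_{35}},\qquad i=1,2 .$$

In $G_\rightarrow$, with loadings $\lambda_i$ and edge coefficient $\beta$,

$$t_1=\frac{\phi_{13}\phi_{45}}{\phi_{14}\phi_{35}},\qquad t_2=\frac{(\beta\lambda_1\phi_{13}+\lambda_2\phi_{23})\,\phi_{45}}{(\beta\lambda_1\phi_{14}+\lambda_2\phi_{24})\,\phi_{35}} .$$

Suppose $\Phi$ has no zero entry and $\phi_{13}\phi_{24}\ne\phi_{14}\phi_{23}$. The ratio of the cause is then fixed by the latent distribution. The ratio of the effect takes any given value only on a thin set of parameters.

The familiar use of this asymmetry is to test whether $t_i=1$, which is a vanishing tetrad. If so, $X_i$ is almost surely not the effect. But the same reasoning applies to any countable list of numbers in place of 1.

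Under CH, the real line can be well-ordered so that each number has only countably many predecessors. Fix such an order and *declare the cause to be the variable whose ratio comes first*. In every model just described, this rule has a $\sigma$-thin error set.

We next extend this observation to whole graphs and show that a set-theoretic hypothesis is unavoidable.

## 5 Main results

Let $T_M(\theta)$ be the image of the differential of $\Sigma_M$ at $\theta$. Let $a_i$ be column $i$ of $A$, which lists the total effects of $X_i$. Then $\partial\Sigma_M/\partial\zeta_i=a_ia_i^T$, so $T_M(\theta)$ always contains these $n$ matrices of rank one.

We call $\theta$ *rigid* if there are no others: $vv^T\in T_M(\theta)$ only when $v$ is a multiple of some $a_i$. A model is *rigid* if almost all of its parameters are.

The first lemma says that a fixed competing model almost never offers a rigid explanation with the wrong coefficients.

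**Lemma 1** *Let $M$ and $M'$ be any two models. The set of $\theta$ for which $M'$ has a rigid parameter $\theta'$ with $\Sigma_{M'}(\theta')=\Sigma_M(\theta)$ and $B(\theta')\ne B(\theta)$ is thin.*

Rigidity holds for many densely confounded models.

**Lemma 2** *Suppose every observed variable of $G$ has a private parent and at most $k$ parents in all, and every node has at most $k$ observed children. If $n>40k+24$, then $(G,\Phi)$ is rigid for all $\Phi$ outside a thin set.*

**Lemma 3** *If $n\ge6$, then $(G_\rightarrow,\Phi)$ and $(G_\leftarrow,\Phi)$ are rigid for all $\Phi$ outside a thin set.*

Lemma 2 permits a number of edges of order $n^2$. Its constant is not optimized, but some linear bound on $k$ is needed. If each variable has $n$ private parents, then $T_M(\theta)$ generically contains every symmetric matrix.

In the usual sense, nothing about $B$ is identified in these graphs. Given any $\Sigma$ and any $B$ supported on the graph, one can choose small error variances and assign the rest of $(I-B)\Sigma(I-B)^T$ to the private parents. Nevertheless:

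**Theorem 1** *Assume CH. There is one rule that identifies $B$ on the class of all rigid models, with $\sigma$-thin error sets.*

The rule is given neither the graph nor the number of latents. Since edge coefficients are non-zero outside a thin set, it also identifies every edge among the observed variables.

For the opposite direction, let $\mathrm{non}(\mathcal N)$ be the least cardinality of a non-null set of reals. Let $\mathrm{cov}(\mathcal N)$ be the least number of null sets that cover the line.

**Theorem 2** *Let $n\geq 5$, and let $\mathcal D$ consist of the models $(G_\rightarrow,\Phi)$ and $(G_\leftarrow,\Phi)$ for all $\Phi$ outside some thin set. The direction of the edge cannot be identified on $\mathcal D$*

1. *by a measurable rule;*
2. *by a rule with thin error sets;*
3. *by a rule with $\sigma$-thin error sets, if CH fails;*
4. *by any rule, if $\mathrm{non}(\mathcal N)<\mathrm{cov}(\mathcal N)$.*

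If ZFC is consistent, it remains so when either CH or the inequality in item 4 is added. The latter holds in the random real model (Bartoszyński and Judah, 1995). Lemma 3 and the two theorems therefore give our first answer.

**Corollary 1** *Let $n\ge6$. The statement that some rule identifies $B$ on all rigid models is independent of ZFC, provided ZFC is consistent. The statement that some rule does so with $\sigma$-thin error sets is equivalent to CH. Both claims also hold for the task of distinguishing rigid models with graph $G_\rightarrow$ from rigid models with graph $G_\leftarrow$.*

## 6 Learning with measurable rules

By Theorem 2, the rule of Theorem 1 is not measurable when $n\geq 6$, so it is not the limit of any statistical procedure. We now turn to rules that are measurable. Everything in this section is proved in ZFC.

### 6.1 Structure learning

Call $\Sigma$ *faithful* to $M$ if it equals $\Sigma_M(\theta)$ for some $\theta$, and every polynomial with rational coefficients that vanishes at $\Sigma$ vanishes on the whole image of $\Sigma_M$. There are countably many such polynomials, so in each model almost every parameter yields a faithful matrix.

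Rules such as CS1 and CS2 of Silva and Scheines are one-sided. They assert a property $P$ of the graph, such as the absence of a common parent, whenever $\Sigma$ lies in some set $R$. Call $R$ *sound for $P$* if $\{\theta:\Sigma_M(\theta)\in R\}$ is null in every model whose graph lacks $P$. Define

$$R_P=\{\Sigma:\ \Sigma\text{ is faithful to no model whose graph lacks }P\}.$$

**Theorem 3** *For every property $P$, the set $R_P$ is Borel and sound for $P$. Moreover, let $R$ be any measurable set that is sound for $P$. Let $G$ be any graph, and let $\Phi(\varphi)$ be latent covariance matrices for $G$ given by polynomials with rational coefficients on an open set of vectors $\varphi$. Then for almost every $(\varphi,\theta)$,*

$$\Sigma_{G,\Phi(\varphi)}(\theta)\in R\quad\Longrightarrow\quad\Sigma_{G,\Phi(\varphi)}(\theta)\in R_P .$$

In this sense $R_P$ is the most powerful sound rule. The families $\Phi(\varphi)$ include unconstrained latent covariances and all acyclic linear or polynomial latent equations with Gaussian noise. No bound on the number of latents is assumed.

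There is a corresponding criterion for rules that must always answer. Call a class of models *definable* if, for each graph, its matrices $\Phi$ form a semialgebraic set over $\mathbb Q$. That is, they are described by a finite Boolean combination of polynomial inequalities with rational coefficients.

**Theorem 4** *Let $\mathcal K$ be a definable class and $F$ a function of the graph. The following are equivalent:*

1. *some measurable rule identifies $F$ on $\mathcal K$;*
2. *no matrix is faithful to two models in $\mathcal K$ with different values of $F$.*

*If $\mathcal K$ involves finitely many graphs, they are also equivalent to:*

3. *$F$ is identified on $\mathcal K$, with thin error sets, by a rule that inspects only the signs of finitely many polynomials with rational coefficients.*

Thus, for finitely many graphs, nothing measurable is lost by working with finite sets of polynomial constraints.

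### 6.2 Parameter learning

There is no Lebesgue measure on the space of latent distributions. It is therefore tempting to relax "every latent distribution" to "all but a meager set". This restores the conclusion of Theorem 1, now with a consistent estimator.

**Theorem 5** *There are Borel functions $\hat B_N$ of the sample covariance matrix of $N$ independent observations and, for each graph $G$, a $G_\delta$ set $K_G$ of latent covariance matrices, such that:*

1. *$K_G$ contains a dense subset of $\{\Phi:(G,\Phi)\text{ is rigid}\}$;*
2. *for every $\Phi\in K_G$ and almost every $\theta$, if the data have finite fourth moments, then almost surely $\hat B_N\to B$, and $\hat B_N$ has the same zero entries as $B$ for all large $N$.*

For the graphs of Lemmas 2 and 3, $K_G$ is a dense $G_\delta$, so its complement is meager. The same holds for the corresponding set of latent distributions, within the space of distributions with non-singular covariance under the Wasserstein metric of order four. Indeed, covariance is continuous in this metric, and a linear map close to the identity produces any nearby covariance.

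### 6.3 Final remarks

We read Theorem 5 as a warning about topological genericity. The sets $K_{G_\rightarrow}$ and $K_{G_\leftarrow}$ cannot both have full Lebesgue measure. For non-zero loadings, both maps $(\Phi,\theta)\mapsto\Sigma$ are submersions onto the positive definite cone, so almost every $\Sigma$ would receive both directions. A guarantee that is topological in the latent distribution and measure-theoretic in the coefficients can thus hold even when the graphs impose no testable constraint.

We claim no convergence rate for $\hat B_N$. We also use rigidity only as a sufficient condition, and do not determine the largest class on which Theorem 1 holds.

## 7 Conclusion

For measurable rules, correctness for every latent distribution and almost all coefficients amounts to algebraic faithfulness. This shows that the constraint-based approach is complete for such rules. Without measurability, the same standard may permit recovery of densely confounded causal graphs, and whether it does is independent of ZFC. Measurability therefore belongs in the definition of identifiability for these models.

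## A Appendix

We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998).

- Sets defined by first-order formulas from semialgebraic sets are semialgebraic, and semialgebraic relations have semialgebraic choice functions. Both statements hold over $\mathbb Q$.
- A semialgebraic function is $C^1$ outside a subset of smaller dimension.
- A semialgebraic set $S$ is $\sigma$-compact, and is thin if it has empty interior. If $S\neq\emptyset$, its frontier $\bar S\setminus S$ has smaller dimension.
- If $S$ is semialgebraic over $\mathbb Q$, its dimension is the largest transcendence degree over $\mathbb Q$ of any of its points. Its Zariski closure over $\mathbb Q$ has the same dimension.

In particular, the non-rigid parameters of a rigid model form a thin set.

**Lemma 1** *The parameters of $M$ that have a rigid explanation in $M'$ with a different $B$ form a thin set.*

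**Proof:** The set is semialgebraic. Suppose it has non-empty interior. Then, on some open set, we can choose the explanation $\theta'=h(\theta)$ with $h$ of class $C^1$. Differentiating $\Sigma_M=\Sigma_{M'}\circ h$ gives $T_M(\theta)\subseteq T_{M'}(\theta')$.

Thus every $a_ia_i^T$ lies in $T_{M'}(\theta')$. Since $\theta'$ is rigid, each column of $A$ is a multiple of a column of $A'$. As $A$ is invertible, $A=A'\Pi$, where $\Pi$ has exactly one non-zero entry in each row and column. Hence $I-B'=\Pi(I-B)$.

Let the non-zero entry in row $i$ of $\Pi$ be in column $\pi(i)$. The diagonal entries give $1=\Pi_{i\pi(i)}(I-B)_{\pi(i)i}$. So $G$ contains $X_i\to X_{\pi(i)}$ whenever $\pi(i)\ne i$. By acyclicity, $\pi$ is the identity. Then $\Pi=I$ and $B'=B$, a contradiction. □

The next lemma turns rigidity into a system of equations. Write $Y=(I-B)X=\Lambda L+\epsilon$.

**Lemma 4** *A parameter is rigid if and only if the following holds. Whenever $w\in\mathbb R^n$, each $U_i$ is a linear combination of the parents of $X_i$, and*

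$$w_iw_j=\mathrm{Cov}(U_i,Y_j)+\mathrm{Cov}(Y_i,U_j)\qquad\text{for all }i\ne j, \tag{1}$$

*the vector $w$ has at most one non-zero entry.*

**Proof:** For a tangent vector $(\dot B,\dot\Lambda,\dot\zeta)$, put $U=\dot BX+\dot\Lambda L$. Since $\dot A=A\dot BA$,

$$\dot\Sigma=A\left(\mathrm{Cov}(U,Y)+\mathrm{Cov}(Y,U)+\mathrm{diag}(\dot\zeta)\right)A^T .$$

Write $v=Aw$. As $\dot\zeta$ is arbitrary, $vv^T\in T_M(\theta)$ exactly when (1) has a solution $U$. □

**Lemma 2** *Graphs with private parents, degree bound $k$ and $n>40k+24$ are rigid for $\Phi$ outside a thin set.*

**Proof:** Choose one private parent for each $X_i$, and fix $\theta$ with non-zero loadings on these. We show that $\theta$ is rigid for almost every $\Phi$. By Fubini's theorem, the matrices $\Phi$ giving a non-rigid model then form a null set. That set is semialgebraic, hence thin.

*Step 1: coordinates.* Number the observed variables in a topological order, and treat the latents as indeterminates. Let $r_i$, $x_i$ and $u_i$ be the latent parts of $Y_i$, $X_i$ and $U_i$. Let $Z_1,Z_2,\dots$ be the latents other than the chosen private parents. The $Z_a$ and $r_i$ form a basis of the linear forms, which we order by

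$$Z_1<Z_2<\dots<r_1<\dots<r_n .$$

Each $x_i$ is $r_i$ plus a combination of earlier $r_j$, so the $Z_a$ and $x_i$ also form a basis. We can write uniquely

$$u_i=d_ir_i+\sum_{X_j\to X_i}\beta_{ij}x_j+\sum_{Z_a\to X_i}\gamma_{ia}Z_a .$$

These coefficients, at most $k$ in number, determine $U_i$. Put $q_{ij}=u_ir_j+r_iu_j$. The right side of (1) is $\Phi(q_{ij})$ plus a term free of $\Phi$, where $\Phi$ acts linearly on quadratic forms by $\Phi(L_aL_b)=\phi_{ab}$.

Consider a solution of (1) in which $w$ has at least two non-zero entries. Let $\rho$ be the dimension of the span of the $u_i$, and let $s$ be the number of non-zero $u_i$. Then $\rho\ge1$.

*Step 2: counting the pairs $(U,w)$.* The $u_i$ with $d_i\ne0$ have distinct leading variables. So there are at most $\rho$ of them, involving at most $k\rho$ coefficients.

The other $u_i$, written in the basis $(Z,x)$, are the rows of a matrix of some rank $\rho_0\le\rho$. The graph allows at most $k$ non-zero positions in each row and column of this matrix. The matrix is a rational function of the $\rho_0$ rows and $\rho_0$ columns through a non-singular minor, and these involve at most $2k\rho$ coefficients. Every non-zero row is non-zero in one of those columns. Therefore

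$$s\le(k+1)\rho .$$

If $U_i=U_j=0$, then (1) gives $w_iw_j=0$. So $w$ has at most $s+1$ non-zero entries. For a given $\rho$, the pairs $(U,w)$ thus lie in a semialgebraic set, independent of $\Phi$, of dimension at most

$$3k\rho+(k+1)\rho+1\le(4k+2)\rho. \tag{2}$$

*Step 3: counting the conditions on $\Phi$.* Define a linear map $D$ on the span of the $r_i$ by $Dr_i=u_i$. The span $\mathcal Q$ of $\{q_{ij}:i\le j\}$ contains $(Df)g+f(Dg)$ for all $f,g$ in the domain of $D$.

By row reduction in the order $1,\dots,n$, choose $f_i$ equal to $r_i$ plus a combination of earlier $r_j$, so that the non-zero $Df_i$ have distinct leading variables $\ell(i)$. The set $J=\{i:Df_i\ne0\}$ has $\rho$ elements. For $i\in J$ we have $\ell(i)\le r_i$, and the coefficient of $r_i$ in $Df_i$ is $d_i$.

At least $\rho n-\rho^2/2$ pairs $i\le j$ meet $J$. For each, consider $(Df_i)f_j+f_i(Df_j)$ in the lexicographic order. Its non-zero summands have leading monomials $\ell(i)r_j$ and $r_i\ell(j)$. The leading terms cancel only if $i\ne j$, $\ell(i)=r_i$, $\ell(j)=r_j$ and $d_i=-d_j$. This requires opposite signs, so it happens for at most $\rho^2/4$ pairs.

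At least $\rho n-3\rho^2/4\ge\rho n/4$ pairs remain. Since $\ell$ is injective, a monomial equals $\ell(i)r_j$ for at most two ordered pairs $(i,j)$. We obtain at least $\rho n/8$ distinct leading monomials, so $\dim\mathcal Q\ge\rho n/8$.

Only $s$ of the forms $q_{ii}$ are non-zero. Hence, for fixed $(U,w)$, the solutions $\Phi$ of (1) lie in an affine subspace of codimension at least

$$\rho n/8-(k+1)\rho. \tag{3}$$

When $n>40k+24$, (3) exceeds (2) for every $\rho\geq 1$. The matrices $\Phi$ for which $\theta$ is not rigid therefore form a set of positive codimension. □

**Lemma 3** *For $n\ge6$, the graphs $G_\rightarrow$ and $G_\leftarrow$ are rigid for $\Phi$ outside a thin set.*

**Proof:** By symmetry, consider $G_\rightarrow$. Let $J=\{1,3,4,\dots,n\}$. Exclude those $\Phi$ that have a zero entry or a vanishing tetrad. Also exclude those of the form $\phi_{ij}=v_iv_j/(d_i+d_j)$ for all distinct $i,j\in J$. This form is unchanged by $(v,d)\mapsto(cv,c^2d)$, so it has at most $2|J|-1<\binom{|J|}{2}$ degrees of freedom. The excluded set is thus thin.

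Take any $\theta$ with all $\lambda_i\neq 0$, and put $\psi_{ij}=\lambda_i\lambda_j\phi_{ij}$. Write $U_i=d_i\lambda_iL_i$ for $i\in J$, and $U_2=d_2\lambda_2L_2+\gamma X_1$. Then (1) includes

$$w_iw_j=(d_i+d_j)\psi_{ij}\quad(i\neq j\text{ in } J),\qquad w_2w_j=(d_2+d_j)\psi_{2j}+\gamma\psi_{1j}\quad(j\ge3).$$

By the last exclusion, $w_p=0$ for some $p\in J$. Then $d_j=-d_p$ on $J\setminus\{p\}$, and $w_iw_j=-2d_p\psi_{ij}$ on this set of at least four indices. No tetrad vanishes, so $d_p=0$.

Thus $d$ vanishes on $J$, and $w$ has at most one non-zero entry in $J$. Two indices $j\ge3$ therefore satisfy $d_2\psi_{2j}+\gamma\psi_{1j}=0$. Again no tetrad vanishes, so $d_2=\gamma=0$. Hence $U=0$, and (1) shows that $w$ has at most one non-zero entry. □

**Theorem 1** *Under CH, one rule identifies $B$ on all rigid models, with $\sigma$-thin error sets.*

**Proof:** There are continuum many models. By CH, well-order them so that each has countably many predecessors. Given $\Sigma$, find the first model with a rigid parameter that generates $\Sigma$. Choose such a parameter and return its $B$. If there is no such model, return zero.

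Let $M$ be rigid. Outside a thin set, $\theta$ is rigid, so the model selected at $\Sigma_M(\theta)$ is $M$ or one of its predecessors. By Lemma 1, each of these countably many models causes an error only on a thin set. □

For the converse, we construct two families of models with opposite edges, such that every member of one overlaps every member of the other.

**Lemma 5** *Let $\mathcal D$ be as in Theorem 2. There are open boxes $I,I'\subset\mathbb R^2$ and $H\subset\mathbb R^{2n-1}$, models $M_a\in\mathcal D$ with graph $G_\rightarrow$ for $a\in I$, models $M'_{b}\in\mathcal D$ with graph $G_\leftarrow$ for $b\in I'$, and rational maps $\theta,\theta'$ on $I\times I'\times H$ such that*

$$\Sigma_{M_a}(\theta(a,b,h))=\Sigma_{M'_b}(\theta'(a,b,h)). \tag{4}$$

*For each $a$ and $b$, the maps $\theta(a,\cdot,\cdot)$ and $\theta'(\cdot,b,\cdot)$ are diffeomorphisms onto open sets.*

**Proof:** Write $a=(x,s)$ and $b=(y,t)$. The latent covariance matrices $\Phi_a$ and $\Phi'_b$ share constant entries $\phi_{11}$, $\phi_{22}$ and $\phi_{ij}$ for $i,j\ge3$. With further constants $p_j,q_j$ for $j\ge3$, their other entries are:

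| | entry $(1,2)$ | entry $(1,j)$ | entry $(2,j)$ |
|---|---|---|---|
| $\Phi_a$ | $s$ | $p_j+xq_j$ | $q_j$ |
| $\Phi'_b$ | $t$ | $p_j$ | $q_j+yp_j$ |

Center both $I$ and $I'$ at $(c,2c)$. At the center, each matrix is a polynomial function of $c$ and the constants, and ranges bijectively over all symmetric matrices. So we can choose a small $c\ne0$ and the constants to put both matrices close to the identity and outside an algebraic hypersurface containing the excluded set. This remains true on small boxes.

Write $h=(e,h_1,\dots,h_n,\zeta_3,\dots,\zeta_n)$, and center $H$ at $(0,1,\dots,1)$. Take variables $\xi,\eta$ with

$$\mathrm{Var}\,\xi=\frac{t-e}{y},\qquad\mathrm{Var}\,\eta=\frac{s-e}{x},\qquad\mathrm{Cov}(\xi,\eta)=e,$$

and with $\mathrm{Cov}(\xi,L_j)=p_j$ and $\mathrm{Cov}(\eta,L_j)=q_j$ for $j\geq 3$. This is possible on small boxes, because both variances are close to 2 and the covariances are small. Let $\Sigma(a,b,h)$ be the covariance matrix of

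$$X_1=h_1(\xi+x\eta),\qquad X_2=h_2(\eta+y\xi),\qquad X_j=h_jL_j+\epsilon_j\quad(j\ge3),$$

where $\epsilon_j$ is independent noise of variance $\zeta_j$.

We have $X_2=(h_2y/h_1)X_1+h_2(1-xy)\eta$ and $\mathrm{Cov}(\xi+x\eta,\eta)=s$. Hence $\Sigma(a,b,h)=\Sigma_{M_a}(\theta)$, where $\lambda_j=h_j$ for $j\neq2$ and

$$\beta=\frac{h_2y}{h_1},\qquad\lambda_2=h_2(1-xy),$$

$$\zeta_1=\lambda_1^2\left(\mathrm{Var}(\xi+x\eta)-\phi_{11}\right),\qquad\zeta_2=\lambda_2^2\left(\mathrm{Var}\,\eta-\phi_{22}\right).$$

Both error variances are positive on small boxes.

For fixed $a$, this map has a rational inverse. First, $h_1=\lambda_1$, $h_2=\lambda_2+x\beta\lambda_1$ and $y=\beta\lambda_1/h_2$. Next, $\zeta_2$ gives $\mathrm{Var}\,\eta$ and hence $e$. Finally, $\zeta_1$ gives $\mathrm{Var}\,\xi$ and hence $t$. Both spaces have dimension $2n+1$, so the map is a diffeomorphism onto an open set. Exchanging the roles of $X_1$ and $X_2$ gives $\theta'$. □

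**Theorem 2** *The direction of the edge cannot be identified on $\mathcal D$ in any of the four listed cases.*

**Proof:** Suppose a rule identifies it, and apply the rule to the matrices (4). Let $E$ be the set of $(a,b,h)$ where the answer is not $\rightarrow$, and $E'$ the set where it is not $\leftarrow$. Then $E\cup E'=I\times I'\times H$.

Let *small* mean null in cases 1 and 4, thin in case 2, and $\sigma$-thin in case 3. By Lemma 5, the section of $E$ at each $a$ is the preimage of an error set under a rational diffeomorphism, so it is small. The same holds for the section of $E'$ at each $b$. In case 1, Fubini's theorem makes both $E$ and $E'$ null, a contradiction.

In the other cases, let $S_a$ be the set of $b$ for which $\{h:(a,b,h)\in E\}$ is not null. This set is small. In case 4, apply Fubini's theorem to the null section of $E$ at $a$. In cases 2 and 3, note that a non-zero polynomial in $(b,h)$ vanishes identically in $h$ only for a thin set of $b$. Define small sets $S'_b\subset I$ from $E'$ in the same way. Since $H$ is not a union of two null sets,

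$$b\in S_a\quad\text{or}\quad a\in S'_b\qquad\text{for all }(a,b)\in I\times I'. \tag{5}$$

It now suffices to find a set $D\subset I$ that is not small, such that $\bigcup_{a\in D}S_a$ omits some $b\in I'$. Then (5) gives $D\subseteq S'_b$, a contradiction.

In case 2, let $D$ be countable and dense. It is not thin, and the union is null.

In case 4, let $D$ be non-null of cardinality $\mathrm{non}(\mathcal N)$. Fewer than $\mathrm{cov}(\mathcal N)$ null sets cannot cover $I'$. Both cardinals are the same for a box as for the line, by measure isomorphism.

In case 3, let $D$ be a product of two sets of reals of cardinality $\aleph_1$. For infinite $\kappa$, the zero sets of $\kappa$ non-zero polynomials cannot cover a product of two sets larger than $\kappa$. To see this, choose a first coordinate at which none of the polynomials vanishes identically, and then a second coordinate avoiding all their roots. With $\kappa=\aleph_0$, this shows that $D$ is not small. With $\kappa=\aleph_1$ and the failure of CH, it shows that the union does not cover $I'$. □

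We need some notation for Theorems 3 and 4. For a matrix $\Sigma_0$, let $\mathcal I(\Sigma_0)$ be the prime ideal of polynomials over $\mathbb Q$ that vanish at it. Let $V(\Sigma_0)$ be the real zero set of this ideal. By the Jacobian criterion, $V(\Sigma_0)$ is a smooth manifold near $\Sigma_0$, of dimension equal to the transcendence degree of $\Sigma_0$. Null sets on it refer to its own volume measure.

Every polynomial over $\mathbb Q$ either vanishes on $V(\Sigma_0)$ or has constant non-zero sign near $\Sigma_0$. Consequently:

$(*)$ *Any semialgebraic set over $\mathbb Q$ that contains $\Sigma_0$ contains a neighborhood of $\Sigma_0$ in $V(\Sigma_0)$.*

Given a definable class $\mathcal K$, a graph $G$ and an algebraic set $W$ over $\mathbb Q$, let $\Gamma_G(W)$ be the union of those images of $\Sigma_{G,\Phi}$, for $(G,\Phi)\in\mathcal K$, that lie entirely in $W$. This set is semialgebraic over $\mathbb Q$.

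A matrix $\Sigma_0$ is faithful to some $(G,\Phi)\in\mathcal K$ exactly when $\Sigma_0\in\Gamma_G(V(\Sigma_0))$. There are countably many ideals over $\mathbb Q$, and the matrices with a given ideal form a Borel set. So the matrices faithful to some $(G,\Phi)\in\mathcal K$ form a Borel set.

**Lemma 6** *Let $\mathcal K$ be definable. Let $R$ be a measurable set such that $\Sigma_M^{-1}(R)$ is null for every $M\in\mathcal K$. If $\Sigma_0$ is faithful to a model in $\mathcal K$, then $R$ is null in a neighborhood of $\Sigma_0$ in $V(\Sigma_0)$.*

**Proof:** Put $V=V(\Sigma_0)$, and let $G$ be the graph of that model. By $(*)$, $\Gamma_G(V)$ contains a neighborhood of $\Sigma_0$ in $V$. For $\Sigma\in\Gamma_G(V)$, choose witnesses $\Phi(\Sigma)$ and $\theta(\Sigma)$ semialgebraically over $\mathbb Q$. These functions are $C^1$ near $\Sigma_0$. Otherwise, by $(*)$, they would fail to be locally $C^1$ throughout a neighborhood of $\Sigma_0$ in $V$.

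For $\Sigma$ near $\Sigma_0$ in $V$ and small $\tau$, define

$$f(\Sigma,\tau)=\Sigma_{G,\Phi(\Sigma)}(\theta(\Sigma)+\tau)\in V .$$

The set $f^{-1}(R)$ is Lebesgue measurable, and its section at each $\Sigma$ is null. By Fubini's theorem, there are arbitrarily small $\tau$ for which $\{\Sigma:f(\Sigma,\tau)\in R\}$ is null in $V$.

The map $f(\cdot,0)$ is the identity. By the inverse function theorem, the image of $f(\cdot,\tau)$ contains a neighborhood of $\Sigma_0$ when $\tau$ is small. The claim follows, because a $C^1$ map between manifolds of equal dimension sends null sets to null sets. □

**Theorem 3** *The set $R_P$ is Borel and sound, and dominates every measurable sound set along every polynomial family of latent covariances.*

**Proof:** Let $\mathcal K$ be the class of all models lacking $P$. It is definable and has countably many graphs, so $R_P$ is Borel. It is sound because almost every parameter of a model yields a matrix faithful to that model.

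Put $g(\varphi,\theta)=\Sigma_{G,\Phi(\varphi)}(\theta)$, a polynomial map over $\mathbb Q$. Almost every point $z=(\varphi,\theta)$ has algebraically independent coordinates. At such a point, the whole image of $g$ lies in $V(g(z))$. The rank of the differential at $z$ is the transcendence degree of $g(z)$. So $g$ is a submersion into $V(g(z))$ near $z$.

If also $g(z)\notin R_P$, Lemma 6 shows that $g^{-1}(R)$ is null in a neighborhood of $z$. Countably many of these neighborhoods cover all such $z$. Hence $g^{-1}(R\setminus R_P)$ is null. □

**Theorem 4** *Measurable identification is equivalent to agreement of all faithful explanations and, for finitely many graphs, to identification by finitely many polynomial signs.*

**Proof:** $(1\Rightarrow2)$. Let $\delta$ be the rule. Suppose $\Sigma_0$ is faithful to one model with $F=c$ and to another with $F=c'\neq c$. Apply Lemma 6 to the models with $F=c$ and the set $\{\delta\ne c\}$. Apply it again to the models with $F=c'$ and the set $\{\delta=c\}$. Both sets are null near $\Sigma_0$ in $V(\Sigma_0)$, which is impossible.

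$(2\Rightarrow1)$. Return the common value of $F$ over the models in $\mathcal K$ to which $\Sigma$ is faithful, or a default if there are none. This rule is Borel and identifies $F$.

$(2\Rightarrow3)$. For an algebraic set $W$ over $\mathbb Q$, let $\Delta(W)$ be the union of $\Gamma_G(W)\cap\Gamma_{G'}(W)$ over all pairs with $F(G)\ne F(G')$. We claim that $\dim\Delta(W)<\dim W$ whenever $W\neq\emptyset$.

Otherwise, some $\Sigma_0\in\Delta(W)$ has transcendence degree $\dim W$. Let $p\in\mathcal I(\Sigma_0)$. The point $\Sigma_0$ is not in $W\cap\{p\ne0\}$. Nor is it in the frontier of that set, which is semialgebraic over $\mathbb Q$ of dimension less than $\dim W$. So $p$ vanishes on $W$ near $\Sigma_0$.

Now take any model whose image lies in $W$ and contains $\Sigma_0$. The polynomial $p\circ\Sigma_M$ vanishes on an open set, hence identically. Thus $\Sigma_0$ is faithful to every such model. Two of them have different values of $F$, contrary to item 2. This proves the claim.

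Let $W_0$ be the space of symmetric matrices, and let $W_{j+1}$ be the Zariski closure of $\Delta(W_j)$ over $\mathbb Q$. These sets decrease strictly in dimension until they are empty. Given $\Sigma$, take the last $j$ with $\Sigma\in W_j$. Return $F(G)$ for any $G$ with $\Sigma\in\Gamma_G(W_j)$, or a default if there is none. The answer is unambiguous, since $\Sigma\notin\Delta(W_j)$. It depends on finitely many semialgebraic sets over $\mathbb Q$.

For $M\in\mathcal K$, take the last $j$ such that $W_j$ contains the image of $\Sigma_M$. The rule is correct unless $\Sigma_M(\theta)\in W_{j+1}$, which happens on a thin set.

The implication $(3\Rightarrow1)$ is immediate. □

**Theorem 5** *There is a consistent estimator of $B$ and its zero pattern on $G_\delta$ sets that contain dense subsets of the rigid latent covariances.*

**Proof:** For each $G$, fix a probability measure $\nu$ on its parameters that is equivalent to Lebesgue measure. Fix also a countable dense subset $D_G$ of the matrices $\Phi$ for which $(G,\Phi)$ is rigid. Call the countably many models obtained in this way *reference models*.

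For $m\geq 0$, partition the $n\times n$ matrices into *cells of level $m$*, according to their zero pattern and their half-open dyadic cube of side $2^{-m}$. For a cell $c$, define

$$E_c=\{\Sigma_{M'}(\theta'):\ M'\text{ a reference model},\ \theta'\text{ rigid},\ B(\theta')\notin c\}.$$

This is a countable union of semialgebraic sets, hence $\sigma$-compact. By Lemma 1, every model $M$ satisfies

$$\nu\{\theta:B(\theta)\in c,\ \Sigma_M(\theta)\in E_c\}=0. \tag{6}$$

*Step 1: closed sets that capture the correct cell.* Fix $G$, a compact set $\mathcal P$ of its latent covariance matrices, and a compact set $E\subseteq E_c$. The functions

$$\Phi\mapsto\nu\{\theta:B(\theta)\in c,\ \mathrm{dist}(\Sigma_{G,\Phi}(\theta),E)\le\varepsilon\}$$

are upper semicontinuous by Fatou's lemma. By (6), they decrease to zero as $\varepsilon\downarrow0$. By Dini's theorem, the convergence is uniform on $\mathcal P$.

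Write $E_c$ as a countable union of compact sets, and choose summable tolerances for them. For each $j\geq 1$, this gives an open set $O\supseteq E_c$ with

$$\nu\{\theta:B(\theta)\in c,\ \Sigma_{G,\Phi}(\theta)\in O\}<1/j\qquad\text{for all }\Phi\in\mathcal P .$$

Let $G$ and $j$ vary, and let $\mathcal P$ range over countably many compact sets covering the latent covariances of $G$. The complements of the sets $O$ form a countable family $\mathcal C_c$ of closed sets disjoint from $E_c$. In every model, almost every $\theta$ with $B(\theta)\in c$ has $\Sigma_M(\theta)$ in some member of $\mathcal C_c$.

*Step 2: excluding the wrong cells.* For $C\in\mathcal C_c$, the function

$$\Phi\mapsto\nu\{\theta:B(\theta)\notin c,\ \Sigma_{G,\Phi}(\theta)\in C\}$$

is upper semicontinuous, so its zero set is a $G_\delta$. It vanishes on $D_G$, because reference models are rigid and $C$ misses $E_c$. Let $K_G$ be the intersection of these zero sets over all $c$ and $C$. This is a $G_\delta$ containing $D_G$.

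Let $\Phi\in K_G$. For almost every $\theta$, the following now holds at all levels. The matrix $\Sigma=\Sigma_{G,\Phi}(\theta)$ lies in some member of $\mathcal C_c$ if and only if $B(\theta)\in c$.

*Step 3: the estimator.* For each $m$, enumerate the pairs $(c,C)$ with $c$ of level $m$ and $C\in\mathcal C_c$. Given the sample covariance $S_N$, let $c_m(N)$ be the cell of the first pair with $\mathrm{dist}(S_N,C)\le N^{-1/3}$, if there is one.

By the law of the iterated logarithm, $\|S_N-\Sigma\|=o(N^{-1/3})$ almost surely. So the first closed set containing $\Sigma$ eventually passes this test. Its finitely many predecessors are at positive distance from $\Sigma$ and eventually fail. Hence, for each $m$, $c_m(N)$ is eventually the level-$m$ cell of $B$.

Take the largest $m\le N$ for which $c_0(N)\supseteq\dots\supseteq c_m(N)$ are defined and nested. Let $\hat B_N$ be a fixed element of $c_m(N)$, or zero if there is no such $m$. This is a Borel function of $S_N$. For each fixed level, $\hat B_N$ eventually lies in the same cell as $B$. It therefore converges to $B$ and eventually has the same zero pattern. □
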